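# A Topological Shapley–Folkman Theorem: Flat Landscapes and Stable Training via Multi-Generator Architectures

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many generators remove the obstructions to stable GAN training. Earlier analyses bound the minimax duality gap and use that number as an indicator of difficulty. We analyze the whole training loss. For $I$ equally weighted generators and a concave discriminator with $t$ parameters, every barrier of the loss, in every homological dimension, has height at most $(t+1)\Delta/I$. The duality gap is at most $t\Delta/I$. Here $\Delta$ is the highest barrier that one generator meets against a fixed discriminator, and both constants are attained.

We then ask for a training rule that is continuous in the data and the initialization, keeps the loss below its initial value plus $\epsilon$, and ends within $\epsilon$ of the optimum. For concave discriminators this takes $\Theta(t/\epsilon)$ generators. For arbitrary Lipschitz discriminators and generators with $g$ parameters, $\widetilde O(g^3t/\epsilon^3)$ generators suffice and $\Omega(gt/\epsilon^3)$ can be necessary. Stability therefore has exponent exactly 3, although good ensembles exist with $\widetilde O(t/\epsilon^2)$ generators.

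## 1 Introduction

Generative adversarial nets (GANs) [11] are trained through a minimax game, and this training is notoriously unstable. One remedy is to use several generators. Arora et al. [1] proved that a mixture of $\widetilde O(t/\epsilon^2)$ generators comes within $\epsilon$ of the value of the game. Zhang et al. [23] introduced the Stackelberg GAN, in which $I$ equally weighted generators face one discriminator. Using the Shapley–Folkman lemma, they bounded its duality gap by $O(t/I)$ when the discriminator is concave.

Both results say that a good ensemble exists. They do not say whether it can be reached without climbing over a high barrier, or whether it can be chosen without jumping when the data change slightly. Equal weights make these questions delicate. A generator cannot be faded out, so it has to travel through bad parameters to get from one mode to another.

Our approach is to count the generators that must be in transit at the same time. The Shapley–Folkman lemma bounds this count at a single point. We bound it over continuous families of any dimension.

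**Our Contributions.**

- We prove a topological Shapley–Folkman theorem (Theorem 1 and Corollary 2). It bounds the duality gap and all barriers of the loss by the barriers of a single generator. Its constants are optimal (Theorem 5).

  *Differences from prior work.* The bound of [23] concerns only the gap. It requires certain auxiliary functions to have compact convex domains, and it depends on their distance from convexity. We need no such condition, and our parameter vanishes for many non-convex models.

- We show that $t\Delta/\epsilon$ generators give an approximate equilibrium against any continuous update rule of any discriminator, concave or not (Theorem 3).

- We determine the dependence on $t$ and $\epsilon$, up to logarithms, of the number of generators needed for stable training (Theorems 4–6).

| Discriminator | A good ensemble exists | A stable training rule exists |
|---|---|---|
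| Concave | $O(t/\epsilon)$ [23] | $\Theta(t/\epsilon)$ |
| Arbitrary Lipschitz | $\widetilde O(t/\epsilon^2)$ [1] | between $\Omega(gt/\epsilon^3)$ and $\widetilde O(g^3t/\epsilon^3)$ |

## 2 Multi-Generator GANs and Their Landscapes

**Notations.** Generator parameters $\gamma$ range over a compact convex set $\Gamma\subset\mathbb R^g$. Discriminator parameters $\theta$ range over a compact convex set $\Theta\subset\mathbb R^t$. An ensemble is a point $\boldsymbol\gamma=(\gamma_1,\dots,\gamma_I)$ of $X:=\Gamma^I$. Chains and homology have coefficients in $\mathbb Z/2$. The notation $\widetilde O$ hides logarithmic factors.

### 2.1 Model Setup

**Preliminaries.** The GAN payoff is $\phi(\gamma;\theta)=a(\theta)+\psi(\gamma;\theta)$, where
$$a(\theta)=\mathbb E_{x\sim\mathcal P_d}f(D_\theta(x)),\qquad \psi(\gamma;\theta)=\mathbb E_{z}f(1-D_\theta(G_\gamma(z))).$$
We allow $a$ and $\psi$ to be any continuous functions. The data enter only through the *data term* $a$. The objective of [23] and its training loss are
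$$\Phi(\boldsymbol\gamma;\theta):=\frac1I\sum_{i=1}^I\phi(\gamma_i;\theta),\qquad W(\boldsymbol\gamma):=\max_\theta\Phi(\boldsymbol\gamma;\theta).$$
Put $q(\theta):=\min_\gamma\phi(\gamma;\theta)$, and define
$$w^*:=\min W,\qquad q^*:=\max q,\qquad v^*:=\min_\lambda\max_\theta\int\phi(\gamma;\theta)\,d\lambda(\gamma),$$
where $\lambda$ ranges over probability measures on $\Gamma$. Thus $v^*$ is the best loss of an infinite mixture, and $q^*\le v^*\le w^*$. The duality gap is $w^*-q^*$.

**Barriers.** Let $F$ be continuous on a compact convex set. Its *barrier height* $\beta(F)$ is the infimum of all $B\ge0$ with the following property: for all $c\in\mathbb R$ and $k\ge0$, every reduced $k$-cycle in $\{F<c\}$ is a boundary in $\{F<c+B\}$.

For $k=0$, this says that any two points below level $c$ are joined by a path below level $c+B$. Larger $k$ says the same for filling loops, spheres and other cycles. In persistent homology, $\beta(F)$ is the length of the longest finite bar.

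**What is stable training?** Let $\mathcal A$ be a class of data terms, with the uniform norm. An *$\epsilon$-stable training rule* is a continuous map $T:\mathcal A\times X\times[0,1]\to X$ such that, for all $a$ and $\boldsymbol\gamma$:

1. $T(a,\boldsymbol\gamma,0)=\boldsymbol\gamma$.
2. $W(T(a,\boldsymbol\gamma,s))\le W(\boldsymbol\gamma)+\epsilon$ for all $s$.
3. $T(a,\boldsymbol\gamma,1)$ is independent of $\boldsymbol\gamma$ and has loss at most $v^*+\epsilon$.

Here $W$ and $v^*$ are those of the data term $a$. Such a rule contracts $\{W<c\}$ to a point inside $\{W<c+\epsilon\}$. In particular, it implies $\beta(W)\le\epsilon$.

## 3 Analysis of Multi-Generator GANs

This section states the upper bounds and compares them with earlier results. Proofs are in Appendix A.

### 3.1 Minimax Duality Gap and Barriers

We measure the difficulty on the two sides by
$$\Delta_\gamma:=\sup_\theta\beta(\phi(\cdot;\theta)),\qquad \Delta_\theta:=\inf_R\max_{\boldsymbol\gamma}\big[W(\boldsymbol\gamma)-\Phi(\boldsymbol\gamma;R(\boldsymbol\gamma))\big],$$
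where $R:X\to\Theta$ ranges over continuous maps. The first quantity concerns one generator against a frozen discriminator and does not depend on $I$. The second is what the discriminator loses by having to respond continuously.

**Theorem 1.** *For every continuous payoff and every $I\ge1$,*
$$0\le w^*-q^*\le\frac{t\,\Delta_\gamma}{I}+\Delta_\theta,\qquad \beta(W)\le\frac{(t+1)\Delta_\gamma}{I}+\Delta_\theta .$$

**Remark 1.** The usual parameter in Shapley–Folkman bounds is the convexity defect
$$\rho:=\sup_{\theta,\lambda}\Big[\psi\Big(\int\gamma\,d\lambda;\theta\Big)-\int\psi(\gamma;\theta)\,d\lambda\Big].$$
For the Lagrangian $h(u)-\theta^Tu$ to which the proof in [23] reduces, $\rho$ is the constant $\Delta_\gamma^{\mathsf{worst}}$ of that paper. Always $\Delta_\gamma\le\rho$, because the convex hull of $\{\phi(\cdot;\theta)<c\}$ lies in $\{\phi(\cdot;\theta)<c+\rho\}$. Unlike $\rho$, the parameter $\Delta_\gamma$ is invariant under homeomorphic reparametrization. It vanishes whenever the nonempty sublevel sets are contractible.

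**Corollary 2.** *If $\phi$ is concave in $\theta$ and $I\ge(t+1)\Delta_\gamma/\epsilon$, then $w^*-q^*\le\epsilon$ and $\beta(W)\le\epsilon$.*

### 3.2 Existence of Approximate Equilibrium

The term $\Delta_\theta$ disappears if we ask only that the discriminator be at rest under its own training algorithm.

**Theorem 3.** *Let $R:X\times\Theta\to\Theta$ be any continuous update rule. There exist $\boldsymbol\gamma^*$ and $\theta^*$ such that*
$$R(\boldsymbol\gamma^*,\theta^*)=\theta^*,\qquad \Phi(\boldsymbol\gamma^*;\theta^*)\le\min_{\boldsymbol\gamma}\Phi(\boldsymbol\gamma;\theta^*)+\frac{t\,\Delta_\gamma}{I}.$$

For a continuously differentiable payoff, $R$ may be a step of projected gradient ascent. Then $\theta^*$ is exactly stationary, and the generators are within $t\Delta_\gamma/I$ of a global best response.

### 3.3 Existence of Stable Training Rules

**Theorem 4.** *An $\epsilon$-stable training rule exists in each of the following cases.*

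*(a) The function $\psi$ is concave and Lipschitz in $\theta$, the class $\mathcal A$ consists of all continuous concave data terms, and $I>(t+1)\rho/\epsilon$.*

*(b) We have $\Gamma\subset[0,1]^g$, $\Theta\subset[0,1]^t$ and $|\psi|\le1$. The function $\psi$ is $L$-Lipschitz in each argument for the maximum norm, with $L\ge1\ge\epsilon$. The class $\mathcal A$ consists of all continuous data terms. For a universal constant $C$,*
$$I\ge C\,\frac{g^3t}{\epsilon^3}\,\log^4\frac{2gL}{\epsilon}.$$

Part (b) assumes no concavity. So polynomially many generators flatten all barriers of any such GAN, including one with a deep discriminator.

**Remark 2.** Let $F:\Gamma\to\mathbb R^t$ be continuous, with image of diameter $d$ in some norm, and let $K\subset\mathbb R^t$ be compact and convex. Take $\Theta$ to be the dual unit ball, $\psi=\theta^TF(\gamma)$ and $a(\theta)=-\max_{y\in K}\theta^Ty$. Then $W$ is the distance from $\frac1I\sum_iF(\gamma_i)$ to $K$.

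If $K$ meets the convex hull of $F(\Gamma)$, the Shapley–Folkman lemma says that $\{W\le td/I\}$ is *nonempty*. Theorem 4(a) adds that every nonempty set $\{W\le c\}$ is *contractible* inside $\{W\le c+\epsilon\}$, for any $\epsilon>(t+1)d/I$.

**Related Work.** Shapley–Folkman bounds go back to Starr [19] and Aubin and Ekeland [2]; see [5, 8, 15, 20] for refinements. They bound optimal values. When $\Delta_\gamma=0$, Theorem 3 and the gap bound in Theorem 1 belong to the fixed point theory of Eilenberg and Montgomery [9] and Debreu [6].

Connectivity of sublevel sets of wide networks, which is the case $k=0$, is studied in [10, 16, 18, 22]. Those arguments use adjustable output weights. We know of no earlier sharp barrier bound for equal weights or for a minimax loss.

Several of our tools are borrowed:

- The barrier height is the boundary depth of Usher [21], who also studies it for tensor products. Lemma 10 uses the normal form of filtered complexes [3].
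- Paying one barrier per dimension of a parameter space, as in Lemma 7, is the mechanism of the approximate nerve theorem [12] and of [13].
- Selecting sparse solutions by a random linear term follows [20]. Exponential perturbations come from [14], and the covering bound in Lemma 9 is Maurey's sampling argument.
- Dimension obstructions to continuous approximation are classical [7]. Lemma 11 is a form of Lebesgue's covering argument, as used in [17].

## 4 Architecture, Capacity and the Price of Stability

We now show that the rates above cannot be improved.

**The constants $t$ and $t+1$ are exact.**

**Theorem 5.** *Let $t\ge1$ and $I\ge t+1$. There are two Lipschitz payoffs, affine in $\theta$ and with $\Delta_\gamma=\rho=1$, such that the first has $w^*-q^*=t/I$ and the second has $\beta(W)=(t+1)/I$. The second admits no $\epsilon$-stable training rule for $\epsilon<(t+1)/I$.*

**Without concavity, stability costs more than existence.** The next bound needs only continuity in the data. It places no restriction on how the ensemble is computed.

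**Theorem 6.** *Let $g,t\ge2$ and $0<\epsilon\le1/16$. There is a GAN with $f(u)=u$ that satisfies the model assumptions of Theorem 4(b), with $L=O(g+t/\epsilon^2)$, and a family of data distributions with the following property. If a continuous map sends each of their data terms to an ensemble with loss at most $v^*+\epsilon$, then*
$$I\ge\frac{(g-1)(t-1)}{4096\,\epsilon^3}.$$

For each single data distribution in this example, $\widetilde O(t/\epsilon^2)$ generators reach loss $v^*+\epsilon$, by the sampling argument of [1]. Between these two counts, good ensembles always exist, but every method of choosing them jumps. The capacity $g$ of a generator does not affect the existence bound. In the worst case it multiplies the number of generators needed for stability.

## 5 Conclusions

For concave discriminators, multiple generators shrink all barriers of the training loss at the same rate $1/I$ as the duality gap, with exact constants. For general Lipschitz discriminators, stable training is possible with polynomially many generators, and the optimal dependence on $t$ and $\epsilon$ is $t/\epsilon^3$ up to logarithms.

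Our training rules use exponentially large nets. We claim neither efficiency nor convergence of gradient descent-ascent; general minimax problems require exponentially many gradient queries [4]. Two questions remain open. One is the exponent of $g$, which lies between 1 and 3. The other is whether the weaker property $\beta(W)\le\epsilon$ can also require $\epsilon^{-3}$ generators.

## A Proofs of Main Results

### A.1 Proofs of Theorem 1 and Corollary 2: Duality Gap and Barriers

**Theorem 1 (restated).** *We have $0\le w^*-q^*\le t\Delta_\gamma/I+\Delta_\theta$ and $\beta(W)\le(t+1)\Delta_\gamma/I+\Delta_\theta$.*

Translate so that $0\in\Theta$. Let $Q\subset\mathbb R^t$ be a cube with $\Theta$ in its interior, and let $[Q]$ be its fundamental chain. Let $\Pi$ be the nearest point projection onto $\Theta$. We first show how fillings for fixed $\theta$ combine over $Q$.

**Lemma 7.** *Let $F:X\times Q\to\mathbb R$ be continuous, with $\beta(F(\cdot,\theta))\le B$ for all $\theta$. Put $Y_c:=\{F<c\}\cup(X\times\partial Q)$. Let $c>\max_\theta\min_{\boldsymbol\gamma}F$, and let $A\subset X$ be a possibly empty set with $A\times Q\subset\{F<c\}$.*

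*For every relative cycle $w$ of $(X,A)$, the class of $w\times[Q]$ vanishes in $H_*(X\times Q,Y_{c'})$ when $c'>c+(t+1)B$. If $w$ has degree zero, $c'>c+tB$ suffices.*

*Proof.* Fix $0<\delta<c-\max_\theta\min_{\boldsymbol\gamma}F$. Triangulate $Q$ so that every $F(\boldsymbol\gamma,\cdot)$ varies by less than $\delta$ on each simplex. For a simplex $\sigma$ and $e\ge c$, put
$$U_\sigma(e):=\{\boldsymbol\gamma:\max_{\theta\in\sigma}F(\boldsymbol\gamma,\theta)<e\}.$$
For any $\theta\in\sigma$, this set lies between $\{F(\cdot,\theta)<e-\delta\}$ and $\{F(\cdot,\theta)<e\}$. It is therefore nonempty, and $H_0(X,U_\sigma(e))=0$. Since $X$ is contractible, $H_m(X,U)=\widetilde H_{m-1}(U)$ for nonempty $U$ and $m\ge1$. So, with $e':=e+B+2\delta$,
$$H_*(X,U_\sigma(e))\to H_*(X,U_\sigma(e'))\quad\text{is zero.}\tag{1}$$

Work in $C_*(X)\otimes C_*(Q)$, with singular chains on $X$ and simplicial chains on $Q$. Let $\mathcal S_e$ be spanned by all $C_*(U_\sigma(e))\otimes\sigma$, together with $C_*(X)\otimes\sigma$ for $\sigma\subset\partial Q$. This is a subcomplex, because $U_\sigma(e)$ grows when $\sigma$ is replaced by a face. The cross product sends $\mathcal S_e$ into $C_*(Y_e)$.

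Suppose that $\zeta=\sum_\sigma w_\sigma\otimes\sigma$ is a cycle modulo $\mathcal S_e$, where the sum is over simplices $\sigma\not\subset\partial Q$ of dimension at most $j$. For $\dim\sigma=j$, the $\sigma$-component of $\partial\zeta$ is $\partial w_\sigma$. Hence $w_\sigma$ is a relative cycle of $(X,U_\sigma(e))$. By (1), $w_\sigma=\partial u_\sigma$ modulo $C_*(U_\sigma(e'))$ for some chain $u_\sigma$. Then
$$\zeta+\partial\sum_{\dim\sigma=j}u_\sigma\otimes\sigma$$
is supported, modulo $\mathcal S_{e'}$, on simplices of dimension at most $j-1$.

Start with $\zeta=w\otimes[Q]$ and $e=c$, and apply this step for $j=t,\dots,0$. The class vanishes at level $c+(t+1)(B+2\delta)$. If $w$ has degree zero, the first step needs no increase in level, since $H_0(X,U_\sigma(c))=0$. Taking $\delta$ small proves the lemma. ∎

*Proof of Theorem 1.* Weak duality gives $w^*\ge q^*$. Put $F(\boldsymbol\gamma,\theta):=\Phi(\boldsymbol\gamma;\Pi\theta)$. For fixed $\theta$, this is a sum of functions of separate variables. By Lemma 10, Lemma 7 applies with $B=\Delta_\gamma/I$.

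Fix $\eta>\Delta_\theta$ and a continuous $R:X\to\Theta$ with $W(\boldsymbol\gamma)\le\Phi(\boldsymbol\gamma;R(\boldsymbol\gamma))+\eta$. Take $c>q^*$ and $A:=\{W<c\}$. Let $w$ and $c'$ be as in Lemma 7, and put $A':=\{W<c'+\eta\}$. We claim that
$$[w]=0\quad\text{in }H_*(X,A').\tag{2}$$

Define
$$Z:=(A'\times\mathbb R^t)\cup\big(X\times(\mathbb R^t\setminus\{0\})\big),\qquad \Psi_s(\boldsymbol\gamma,\theta):=(\boldsymbol\gamma,\theta-sR(\boldsymbol\gamma)).$$
For $s\in[0,1]$ we have $sR(\boldsymbol\gamma)\in\Theta$, so $\Psi_s$ maps $(A\times Q)\cup(X\times\partial Q)$ into $Z$. Thus $\Psi_0$ and $\Psi_1$ send $w\times[Q]$ to the same class in $H_*(X\times\mathbb R^t,Z)$.

The map $\Psi_1$ sends all of $Y_{c'}$ into $Z$. Indeed, if $\theta=R(\boldsymbol\gamma)$ and $F(\boldsymbol\gamma,\theta)<c'$, then $W(\boldsymbol\gamma)<c'+\eta$. By Lemma 7, the common class is zero. By the Künneth formula, $[w]\mapsto[w\times[Q]]$ is an isomorphism from $H_m(X,A')$ to $H_{m+t}(X\times\mathbb R^t,Z)$. This proves (2).

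First let $w$ be a point. Then (2) says that $A'$ is nonempty whenever $c'>c+tB$. Letting $c\downarrow q^*$ and $\eta\downarrow\Delta_\theta$ gives the gap bound.

Next let $z$ be a reduced cycle in a nonempty set $A=\{W<c\}$, so that $c>q^*$. Write $z=\partial w$ in $X$. Then (2) says that $z$ bounds in $A'$ whenever $c'>c+(t+1)B$. This gives the barrier bound. ∎

*Proof of Corollary 2.* For $\kappa>0$, the maximizer of $\Phi(\boldsymbol\gamma;\theta)-\kappa\|\theta\|_2^2$ is unique, and hence continuous in $\boldsymbol\gamma$. Letting $\kappa\downarrow0$ shows that $\Delta_\theta=0$. ∎

### A.2 Proof of Theorem 3: Approximate Equilibrium

**Theorem 3 (restated).** *Every continuous update rule $R$ has a rest point $(\boldsymbol\gamma^*,\theta^*)$ with $\Phi(\boldsymbol\gamma^*;\theta^*)\le q(\theta^*)+t\Delta_\gamma/I$.*

*Proof.* Put $F(\boldsymbol\gamma,\theta):=\Phi(\boldsymbol\gamma;\Pi\theta)-q(\Pi\theta)$, and fix $c'>t\Delta_\gamma/I$. Apply Lemmas 7 and 10 with $A=\emptyset$, a small $c>0$ and a point $w$. The class of $w\times[Q]$ vanishes in $H_t(X\times Q,Y_{c'})$.

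Suppose that $\theta-R(\boldsymbol\gamma,\Pi\theta)$ has no zero on $\{F<c'\}$. It then defines a map of pairs $(X\times Q,Y_{c'})\to(\mathbb R^t,\mathbb R^t\setminus\{0\})$. The homotopy $\theta-sR(w,\Pi\theta)$ shows that this map sends $w\times[Q]$ to the nonzero class $[Q]$, a contradiction.

So there is a point with $\theta=R(\boldsymbol\gamma,\Pi\theta)\in\Theta$ and $F(\boldsymbol\gamma,\theta)<c'$. Let $c'\downarrow t\Delta_\gamma/I$ and use compactness. ∎

### A.3 Proof of Theorem 4: Stable Training Rules

**Theorem 4 (restated).** *An $\epsilon$-stable rule exists with $I>(t+1)\rho/\epsilon$ in case (a), and with $I\ge Cg^3t\epsilon^{-3}\log^4(2gL/\epsilon)$ in case (b).*

Fix $\eta>0$. Choose a net $c_1,\dots,c_M\in\Gamma$ such that each $\psi(\gamma;\cdot)$ is uniformly within $\eta$ of some $\psi(c_m;\cdot)$. Put $y(\theta):=(\psi(c_m;\theta))_{m\le M}$. Let $\mathcal Y:=y(\Theta)$ in case (a), and let $\mathcal Y$ be the convex hull of $y(\Theta)$ in case (b). Both sets are compact.

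Call $\xi\in[0,\eta]^M$ a *$J$-separator* if, for every $y\in\mathcal Y$, the vector $y-\xi$ attains its minimum in at most $J$ coordinates.

**Lemma 8.** *If a $J$-separator exists, there is a $(3\eta+J\rho/I)$-stable training rule.*

*Proof.* By compactness there is $\kappa\in(0,\eta]$ such that, for every $y\in\mathcal Y$, at most $J$ coordinates of $y-\xi$ are within $2\kappa$ of its minimum. We let time $s$ run over $[0,I]$ and rescale at the end.

*Step 1: a relaxed path.* At time $s$, the first $s$ units of generator mass are replaced by weights $\mu\in\mathbb R^M_{\ge0}$ with $\sum_m\mu_m=s$. Define
$$E(\mu):=\max_\theta\Big[I\,a(\theta)+\mu^Ty(\theta)+\int_s^I\psi(\gamma_{\lceil u\rceil};\theta)\,du\Big].$$
Let $\mu^*$ minimize $E(\mu)-\xi^T\mu+\frac\kappa I\|\mu\|_2^2$. This objective is strictly convex. So $\mu^*$ is unique, and it is continuous in $(a,\boldsymbol\gamma,s)$ by the maximum theorem.

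The two added terms together vary by at most $2I\eta$, so $E(\mu^*)\le\min E+2I\eta$. Rounding the replaced generators to the net gives
$$E(\mu^*)\le I\,(W(\boldsymbol\gamma)+3\eta).\tag{3}$$
At $s=I$, the weights $\mu^*$ do not depend on $\boldsymbol\gamma$. Rounding an optimal mixture to the net gives
$$E(\mu^*)\le I\,(v^*+3\eta).\tag{4}$$

*Step 2: sparsity.* Apply the minimax theorem, over $\Theta$ in case (a) and over probability measures on $\Theta$ in case (b). It gives $y\in\mathcal Y$ such that $\mu^*$ minimizes $(y-\xi)^T\mu+\frac\kappa I\|\mu\|_2^2$. If $\mu^*_m>0$, first-order optimality gives, for all $m'$,
$$(y-\xi)_m\le(y-\xi)_{m'}+2\kappa\mu^*_{m'}/I\le(y-\xi)_{m'}+2\kappa.$$
So $\mu^*$ has at most $J$ nonzero entries.

*Step 3: return to equal weights.* Define a step function $p:[0,I]\to\Gamma$. On $[0,s]$, it takes the values $c_1,\dots,c_M$ on consecutive intervals of lengths $\mu^*_1,\dots,\mu^*_M$. For $u>s$, let $p(u)=\gamma_{\lceil u\rceil}$. Set
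$$T(a,\boldsymbol\gamma,s)_i:=\int_{i-1}^ip(u)\,du\in\Gamma.$$
The map $T$ is continuous. It equals $\boldsymbol\gamma$ at $s=0$ and is independent of $\boldsymbol\gamma$ at $s=I$.

The function $p$ has at most $J$ jumps, including the one at $s$. It is therefore constant on all but $J$ of the intervals $(i-1,i)$. On each remaining interval, replacing $p$ by its average raises $\int\psi(p(u);\theta)\,du$ by at most $\rho$, for every $\theta$. Hence $I\,W(T)\le E(\mu^*)+J\rho$. Now (3) and (4) finish the proof. ∎

**Lemma 9.** *In case (a), a $(t+1)$-separator exists. In case (b), for $\eta\le1$ and a suitable net, a $J$-separator exists with $J=O(g^3t\eta^{-2}\log^4(2gL/\eta))$.*

*Proof.* (a) Suppose that distinct coordinates $m_0,\dots,m_{t+1}$ of $y(\theta)-\xi$ are equal. Then $(\xi_{m_j}-\xi_{m_0})_{j=1}^{t+1}$ lies in a fixed Lipschitz image of $\Theta\subset\mathbb R^t$. This image is a null set in $\mathbb R^{t+1}$. There are finitely many choices of indices, so almost every $\xi$ works.

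(b) Take $M\le\lceil L/\eta\rceil^g$ and $\tau:=\eta/\log(4M)$. Let the $\xi_m$ be independent exponential variables with mean $\tau$. With probability at least $3/4$, all of them are at most $\eta$.

We first cover $\mathcal Y$ in the maximum norm. There are $N\le\lceil2L/\tau\rceil^t$ vectors in $y(\Theta)$ that approximate all of $y(\Theta)$ within $\tau/2$. Let $n:=\lceil8\log(4M)/\tau^2\rceil$. By Hoeffding's inequality and a union bound over the $M$ coordinates, each convex combination of these vectors is within $\tau/2$ of an average of $n$ of them, with repetition. So $N^n$ balls of radius $\tau$ cover $\mathcal Y$.

Put $J:=\lceil8\log(4N^n)\rceil$, which has the stated order. We may assume $J<M$, since otherwise every $\xi\in[0,\eta]^M$ works.

Fix a center $y'$ of the cover. Condition on which $J$ coordinates of $y'-\xi$ are smallest, and on the values of the others. Call the minimum of those other values $z$. By memorylessness, the $J$ smallest coordinates are now independent, and each is $\min(y'_m,z)$ minus an exponential variable with mean $\tau$. So the $J+1$ smallest coordinates lie in an interval of length $2\tau$ with probability at most
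$$(1-e^{-2})^J\le e^{-J/8}\le\frac1{4N^n}.$$

With probability at least $1/2$, this happens at no center and $\xi\in[0,\eta]^M$. Passing from $y\in\mathcal Y$ to a nearby center moves each order statistic by at most $\tau$. Hence no $y-\xi$ has $J+1$ minimal coordinates. ∎

*Proof of Theorem 4.* Combine Lemmas 8 and 9. In case (a), take $3\eta\le\epsilon-(t+1)\rho/I$. In case (b), $\rho\le2$, so it suffices to take $\eta=\epsilon/6$ and $I\ge4J/\epsilon$. ∎

### A.4 Proof of Theorem 5: Exact Constants

**Theorem 5 (restated).** *For $I\ge t+1$, each upper bound in Theorem 1 is attained by a payoff that is affine in $\theta$ and has $\Delta_\gamma=\rho=1$.*

*Proof.* For $n\le I$, let $V:=\{0,e_1,\dots,e_n\}\subset\mathbb R^n$ and $\Gamma:=\mathrm{conv}\,V$. Put
$$\delta:=\frac1{8nI},\qquad\alpha:=1-\frac1{2n},\qquad\omega(\gamma):=\min\Big\{1,\frac{\mathrm{dist}_{\ell_1}(\gamma,V)}{\delta}\Big\}.$$
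Let $\Theta:=[-n/\delta,n/\delta]^t$ and $S:=\sum_i\gamma_i$. We claim that
$$|S_j-\alpha|\le\delta\ \text{ for all }j\le n\quad\Longrightarrow\quad\sum_i\omega(\gamma_i)\ge n.\tag{5}$$

Since $\alpha+\delta<1-\delta$, no $\gamma_i$ is within $\delta$ of any $e_j$. The $\gamma_i$ within $\delta$ of $0$ have total $\ell_1$ norm at most $I\delta$. The others have $\omega=1$ and total norm at least $n\alpha-(n+I)\delta>n-1$. Each has norm at most 1, so there are at least $n$ of them. This proves (5).

*The gap.* Take $n=t$ and $\phi(\gamma;\theta):=\omega(\gamma)+\theta^T(\gamma-\frac\alpha I\mathbf 1)$. Then
$$I\,W=\sum_i\omega(\gamma_i)+\frac n\delta\sum_j|S_j-\alpha|\ge t$$
by (5). The point $\frac\alpha I\mathbf 1$ is a convex combination of $V$, and $\omega$ vanishes on $V$. So $q^*\le0$, and $w^*-q^*\ge t/I$.

*The barrier.* Take $n=t+1$ and $\phi(\gamma;\theta):=\omega(\gamma)+\sum_{j\le t}\theta_j(e_j-e_n)^T\gamma$. Then
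$$I\,W=\sum_i\omega(\gamma_i)+\frac n\delta\sum_{j\le t}|S_j-S_n|.$$
The ensembles $(0,\dots,0)$ and $(e_1,\dots,e_n,0,\dots,0)$ both have loss zero. Every path between them contains a point with $S_n=\alpha$. At that point, (5) gives $I\,W\ge t+1$. So $\beta(W)\ge(t+1)/I$, which also excludes $\epsilon$-stable rules for smaller $\epsilon$.

In both examples, $0\le\omega\le1$ gives $\Delta_\gamma\le\rho\le1$. Also $\Delta_\theta=0$. Theorem 1 then forces equality throughout. ∎

### A.5 Proof of Theorem 6: The Price of Stability

**Theorem 6 (restated).** *For a suitable GAN, every continuous choice of ensembles with loss at most $v^*+\epsilon$ requires $I\ge(g-1)(t-1)/(4096\epsilon^3)$.*

*Proof.* Let $n$ be the largest power of two with $n\le1/(256\epsilon^2)$, and let $\mathsf H$ be an $n\times n$ Hadamard matrix. Put $k:=(t-1)n$ and $d:=(g-1)k$.

View $Y\in\mathbb R^d$ as a $(g-1)\times k$ matrix. Split row $l$ into blocks $Y_{l,1},\dots,Y_{l,t-1}\in\mathbb R^n$, and define the norm
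$$\|Y\|:=\max_l\sum_{b=1}^{t-1}\|\mathsf HY_{l,b}\|_\infty.$$
For $v\in\mathbb R^n$ we have $\|\mathsf Hv\|_\infty\ge\|v\|_2\ge\|v\|_1/\sqrt n$. So the entrywise $\ell_1$ norm satisfies
$$\|Y\|_1\le(g-1)\sqrt n\,\|Y\|.\tag{6}$$

*Step 1: data.* The sample space is $\mathbb R^d\times\mathbb R$. The *modes* are the points $(\sigma e_j^T,0)$ with $\sigma\in\{\pm1\}^{g-1}$ and $j\le k$. Note that $\|\sigma e_j^T\|=1$.

For $Y\in[-1,1]^d$, the distribution $\mathcal P_Y$ picks $j$ uniformly and then picks independent signs $\sigma_l$ with means $Y_{lj}$. Its mean is $(Y/k,0)$.

*Step 2: generators.* Each generator outputs a single point of the star
$$\mathcal T:=\{((1-r)\sigma e_j^T,\ r):\ \sigma\in\{\pm1\}^{g-1},\ j\le k,\ 0\le r\le1\}.$$
Assign to each mode a grid point of $\Gamma=[0,1]^g$, with distinct points at maximum-norm distance at least $1/k$. At distance $r/(2k)$ from this point, with $r\le1$, the generator outputs $((1-r)\sigma e_j^T,r)$. Everywhere else it outputs $(0,1)$.

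*Step 3: discriminators.* The function $(Y,r)\mapsto\max\{r,\|Y\|\}$ is the maximum of $1+(g-1)(2n)^{t-1}$ linear functionals. Each is bounded by 1 in absolute value on $\mathcal T$. Assign to each functional a grid point of $\Theta=[0,1]^t$, with distinct points at distance at least $1/\max(g,2n)$.

Let $\ell_\theta$ equal the assigned functional at each such point. Let it decay linearly with the distance, reaching zero at half the separation, and let it vanish elsewhere. Set $D_\theta:=(1-\ell_\theta)/2$ and $f(u)=u$.

Then $\psi=(1+\ell_\theta(G_\gamma))/2$ lies in $[0,1]$ and has Lipschitz constant $O(g+t/\epsilon^2)$. The data term is continuous in $Y$. If an ensemble has mean output $(\bar Y,\bar r)$, its loss on $\mathcal P_Y$ is
$$W=1+\tfrac12\max\{\bar r,\ \|\bar Y-Y/k\|\}.$$
A mixture of generators can reproduce $\mathcal P_Y$, so $v^*=1$.

*Step 4: few generators are in transit.* Suppose that an ensemble depends continuously on $Y$ and always has $W\le1+\epsilon$. Then $\bar r\le2\epsilon$ and $\|\bar Y-Y/k\|\le2\epsilon$.

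Move each output along its segment of $\mathcal T$ by $r\mapsto\max(0,2r-1)$. This is a continuous map of $\mathcal T$, and it changes the matrix component by at most $r$ in norm. The new mean $\bar Y'$ is therefore continuous in $Y$, and $\|\bar Y'-Y/k\|\le4\epsilon$. By (6), the map $F(Y):=k\bar Y'$ satisfies
$$\|F(Y)-Y\|_1\le4\epsilon\sqrt n\,d\le d/4.$$

At most $m:=\lfloor4\epsilon I\rfloor$ outputs had $r>1/2$, and all the others now sit exactly at modes. So the image of $F$ lies in a finite union of affine subspaces of dimension at most $m$. Lemma 11 gives $(d-m)/2\le d/4$, that is, $m\ge d/2$. Since $n>1/(512\epsilon^2)$,
$$I\ge\frac d{8\epsilon}\ge\frac{(g-1)(t-1)}{4096\,\epsilon^3}.\qquad∎$$

## B Useful Lemmas

**Lemma 10.** *Let $F_1,\dots,F_I:\Gamma\to\mathbb R$ be continuous, and let $F(\boldsymbol\gamma):=\sum_iF_i(\gamma_i)$. Then $\beta(F)\le\max_i\beta(F_i)$.*

*Proof.* Fix $\delta>0$ and put $B:=\max_i\beta(F_i)+3\delta$. The set $\Gamma$ is homeomorphic to a cube. Triangulate it so that every $F_i$ varies by less than $\delta$ on each simplex.

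Consider one index $i$. The *level* of a simplicial chain is the maximum of $F_i$ on its support. The subcomplex $K_c$ of simplices of level below $c$ satisfies $K_c\subset\{F_i<c\}\subset K_{c+\delta}$. So every reduced cycle bounds a chain whose level is higher by at most $B$.

In each degree $k$, build a basis of the chains by going through the levels in increasing order. At each level, first extend the basis of reduced cycles, and then extend it to a basis of all chains up to that level. The vectors of the second kind span a complement $N_k$ to the reduced cycles. We may take $N_0$ to be spanned by a lowest vertex $v$. Every chain is a sum of basis vectors whose levels do not exceed its own.

Define a linear map $h_i$ as follows. It vanishes on every $N_k$. On a basis cycle of degree $k$, it is the $N_{k+1}$-component of a filling whose level is higher by at most $B$. Thus $h_i$ raises levels by at most $B$. Let $\pi_i$ send every vertex to $v$ and every higher simplex to zero. It does not raise levels. We have
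$$\partial h_i+h_i\partial=1-\pi_i.$$
On reduced cycles and on $v$, this holds by definition. On $N_k$ with $k\ge1$, it holds because $\partial$ is injective there.

Give $X$ the product cell structure, with the level of a cell equal to the sum of the levels of its factors. The map
$$h:=\sum_{i=1}^I\pi_1\otimes\dots\otimes\pi_{i-1}\otimes h_i\otimes1\otimes\dots\otimes1$$
raises levels by at most $B$, because each summand contains only one $h_i$. Telescoping gives $\partial h+h\partial=1-\pi_1\otimes\dots\otimes\pi_I$. Hence $z=\partial hz$ for every reduced cellular cycle $z$.

A singular reduced cycle in $\{F<c\}$ lies in the subcomplex of level below $c+I\delta$, and is homologous there to a cellular cycle. It therefore bounds in $\{F<c+I\delta+B\}$. Let $\delta\downarrow0$. ∎

**Lemma 11.** *Let $F:[-1,1]^d\to\mathbb R^d$ be continuous, with image in a finite union of affine subspaces of dimension at most $m$. Then $\|F(Y)-Y\|_1\ge(d-m)/2$ for some $Y$.*

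*Proof.* We may assume $m<d$. The projection of the image onto any $m+1$ coordinates is a null set. So there is $p\in(-1/2,1/2)^d$ that agrees with each value of $F$ in at most $m$ coordinates.

Consider $Y\mapsto Y-F(Y)+p$, followed by clipping each coordinate to $[-1,1]$. By Brouwer's theorem, this map has a fixed point $Y$. If $F_j(Y)>p_j$, then $Y_j=-1$. If $F_j(Y)<p_j$, then $Y_j=1$. In both cases $|F_j(Y)-Y_j|\ge1/2$, and these cases cover at least $d-m$ coordinates. ∎
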